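# Near-optimal Cross-layer Design with a Constant Number of Rounds per Slot under Primary Interference and Weakly Dependent Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Low, Chiang and Doyle proved that their dual algorithm for congestion control, routing and scheduling over time-varying channels is stable and within $O(\gamma)$ of the optimal utility, where $\gamma$ is the stepsize. Their theorem needs an exact maximum weight schedule of the whole network in every slot. We remove this hypothesis for networks with primary interference whose channels follow an irreducible finite-state Markov chain. Our algorithm keeps the average queues bounded and comes within $O(\gamma)$ of the optimum over a $1-\varepsilon$ fraction of the mean rate region. It uses $\tilde O(\varepsilon^{-3}\log 2C)$ rounds of messages between neighbors per slot, where $C$ is a Poincaré constant measuring the spatial dependence of the channel state. For bounded $C$, the number of rounds depends on neither the network size nor the node degrees. In particular, $C=1$ when each link rate is an arbitrary function of independent, locally observed states of the link and its two ends. Message sizes are unrestricted, and the constant in $O(\gamma)$ grows with the length of a learning frame. We also show that $\Omega(1/\varepsilon)$ rounds are necessary even when $C=1$.**

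## I. Introduction

We study joint congestion control, routing and scheduling in a multi-hop wireless network where the channels change so quickly that nodes have time for only a few exchanges before they must transmit. The starting point is the main result of Chen, Low, Chiang and Doyle [1, Theorems 4–6]. Their dual algorithm with stepsize $\gamma$ is stable, and its mean prices and rates are within $\gamma G^2/2$ of optimal in dual and primal value, where $G$ bounds the subgradients.

That result assumes that a maximum weight matching is computed in every slot from the current state of all channels. The distributed scheduler of [1] takes time linear in the number of links and guarantees only half of the rate region. Three observations guide our attempt to close this gap.

First, prices move slowly but channels do not. With fixed channels, a schedule can be improved a little in each slot at constant overhead [7]. With fast fading, the previous schedule may be worthless.

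Second, computing a schedule from scratch takes a number of rounds that grows with the maximum degree $\Delta$. A $(1-\varepsilon)$-approximate matching can be found in $\tilde O(\varepsilon^{-3}\log\Delta)$ rounds [10], where $\tilde O(x)$ means $x\,\mathrm{polylog}(x)$. In the worst case, any constant approximation needs $\Omega(\log\Delta/\log\log\Delta)$ rounds [11].

Third, past slots can be scheduled at leisure. This tells each link how often it is worth using in each of its local states. Whether such local statistics suffice depends on the joint law of the channels. Existing answers rely on independence between links, or between the nodes on one side of a bipartite graph. A wireless link, however, is affected by conditions at both of its ends, and nearby links shadow together.

We show that local statistics suffice whenever the channel law satisfies a Poincaré inequality with a bounded constant $C$. Each link contends with probability proportional to its past frequency of use. After pruning, the contenders form a graph of degree $C\cdot\mathrm{poly}(1/\varepsilon)$ that retains nearly all of the expected maximum weight. This yields the three conclusions of [1], up to an $O(\varepsilon)$ loss and a larger coefficient of $\gamma$, with $\tilde O(\varepsilon^{-3}\log 2C)$ rounds per slot (Theorem 3). Some loss of this kind is unavoidable with a bounded number of rounds (Theorem 6).

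## II. Related Work

Backpressure scheduling originates in [2]. The effect of approximate scheduling on cross-layer rate control was analyzed in [3]. Our drift argument with frames and outdated prices is standard; see [4]. Later improvements of the dual algorithm reduce its backlog [5] or, for fixed channels, remove its utility gap [6]. They do not reduce the communication needed to find a schedule.

Sanghavi, Bui and Srikant [7] achieve any fraction of the capacity region with constant overhead under primary interference and fixed channels. Under fading, greedy scheduling is studied in [8], and CSMA for fully connected networks in [9]. Combining [3] with Harris's algorithm [10] gives a $1-\varepsilon$ fraction for every channel law in $\tilde O(\varepsilon^{-3}\log\Delta)$ rounds. We replace $\Delta$ by $2C$ in this bound.

The closest work concerns stochastic matching, where edges are present independently with known probabilities. Sparse subgraphs preserving the expected optimum are constructed in [12]–[15]. The preprints [16], [17] sharpen the degree bounds, the latter for weighted graphs. Bipartite graphs with independent arrivals on one side are treated in [18]. Censor-Hillel, Dudeja and Giakkoupis [19] obtain near-maximum unweighted matchings in $\mathrm{poly}(1/\varepsilon)$ rounds for independent edges by running a local algorithm on a sparse subgraph. Our scheduler follows that outline, and we claim no novelty for independent on/off links with known statistics.

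Our new ingredient is Theorem 5, which allows dependent variables and weights that depend on random states of both endpoints, in a general graph. Its proof borrows the split into frequently and rarely used edges, and the rescaling of the latter by the free capacity of their endpoints, from [12], [13]. Sampling edges by their marginals appears in [20], and quadratic regularization is a standard way to make an optimizer Lipschitz. Lemma 7 is an additive form of the matching composition lemma of Bernstein et al. [21].

## III. Model

### A. Schedulability and Channel State

The network is a simple graph $(N,E)$ with degrees at most $\Delta$. Each edge stands for two directed links. Interference is primary, so the edges active at any moment form a matching. In one *round*, every node may send one control message, of any size, to each neighbor. As in [1], control messages are reliable.

The channel state is a vector $X=(X_i)_{i\in I}$ indexed by $I=N\cup E$. Node $v$ observes $X_v$, and both ends of edge $e$ observe $X_e$. The rates $c_{uv},c_{vu}\ge0$ of the edge $e=uv$ are arbitrary functions of its *local state*
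$$Y_e=(X_u,X_v,X_e).$$
Constant node variables give the model of [1]. The process $X(t)$ is an exogenous, irreducible, finite-state Markov chain with stationary law $q$. This includes states that are i.i.d. over slots.

Let $\Pi(X)$ be the convex hull of the rate vectors of all matchings, with a direction chosen on each edge. The mean rate region is $\overline\Pi=\sum_\xi q(\xi)\Pi(\xi)$.

### B. Spatial Dependence

Let $X\sim q$, and write $X_{-i}$ for all its coordinates except $i$.

*Definition 1:* The law $q$ has *dependence at most* $C\ge1$ if, for every node $u$ and every real function $F$ of $X$,
$$\mathbb E\,\mathrm{Var}(F\mid X_u)\le C\sum_{i\ne u}\mathbb E\,\mathrm{Var}(F\mid X_{-i}).\tag{1}$$

The following two examples use the Efron–Stein and Gaussian Poincaré inequalities [22].

*Node effects.* If the $X_i$ are independent, then (1) with $C=1$ is the Efron–Stein inequality. Here $X_v$ may describe the position, orientation or interference level of node $v$, so the rates of adjacent links can be strongly correlated. We still have $C=1$ if the $X_i$ are independent given a common variable that is part of every $X_v$.

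*Correlated shadowing.* Let the node variables be constant, and let $X_e$ be a quantization of $Z_e$. Suppose $Z$ is Gaussian with covariance eigenvalues in $[\lambda,\lambda']$, where $\lambda>0$. Then (1) holds with $C=\lambda'/\lambda$.

To check this, write $Z=Z'+\sqrt\lambda\,\xi$ with $Z'$ Gaussian and $\xi$ an independent standard normal vector. Put $v_e=\mathbb E\,\mathrm{Var}(F\mid Z',\xi_{-e})$, which is at most $\mathbb E\,\mathrm{Var}(F\mid X_{-e})$. Efron–Stein gives $\mathbb E\,\mathrm{Var}(F\mid Z')\le\sum_e v_e$. The $e$-th partial derivative of $\mathbb E[F\mid Z']$ is $\mathbb E[F\xi_e\mid Z']/\sqrt\lambda$, whose mean square is at most $v_e/\lambda$. The Gaussian Poincaré inequality therefore gives $\mathrm{Var}\,\mathbb E[F\mid Z']\le(\lambda'/\lambda-1)\sum_e v_e$. Adding the two bounds proves the claim.

### C. Problem Formulation

A flow $s$ is a pair of a source and a destination. It has a rate $x_s\in[0,x_{\max}]$ and an increasing, concave, continuous utility $U_s$, possibly equal to $-\infty$ at zero. Put $U(x)=\sum_sU_s(x_s)$.

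Let $f^k_{uv}\ge0$ be the rate given to destination $k$ on link $(u,v)$. For $u\ne k$, let $(Af)^k_u=\sum_v(f^k_{uv}-f^k_{vu})$. We index $x$ by the same pairs $(u,k)$, with zeros where there is no flow. We write $f\in\Pi$ when the aggregate link rates lie in $\Pi$. The reference problems are
$$U^*_\varepsilon=\max\{U(x):\ x\le Af,\ f\in(1-\varepsilon)\overline\Pi\}.\tag{2}$$
The case $\varepsilon=0$ is the ideal system of [1]. We write $\Lambda=U_0^*-U^*_{1/2}$ for the loss permitted by the guarantee for its distributed scheduler.

We assume that some $x^\circ$ with finite utility, some $f^\circ\in\frac12\overline\Pi$ and some $\kappa>0$ satisfy $x^\circ+\kappa\mathbf 1\le Af^\circ$. This holds if every node can reach every destination over links of positive mean rate. Let $G$ bound the Euclidean norms of $Af$ and $x-Af$ over all states and decisions.

Given prices $p\ge0$, with the convention $p^k_k=0$, the weight of $e=uv$ is
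$$W_e=\max_k\max\{0,\ (p^k_u-p^k_v)c_{uv},\ (p^k_v-p^k_u)c_{vu}\}.\tag{3}$$
It is a function of $Y_e$. For $H\subseteq E$, let $W(H)$ be its total weight and $\mu(H)$ the largest weight of a matching in $H$. Then
$$\sigma(p):=\mathbb E_q\,\mu(E)=\max_{f\in\overline\Pi}p\cdot Af$$
is $G$-Lipschitz. The dual function of (2) is
$$D_\varepsilon(p)=\max_x\,[U(x)-p\cdot x]+(1-\varepsilon)\sigma(p).$$
Weak duality gives $D_\varepsilon\ge U_\varepsilon^*$. By Slater's condition there is a price vector $p^*\ge0$ with $D_0(p^*)=U_0^*$.

## IV. Joint Design with Few Rounds per Slot

### A. Dual Algorithm

We use the following result as a subroutine.

*Theorem 2 (Harris [10, Theorem 1.3]):* For $\alpha\in(0,1/4]$ and $d\ge2$, there is a randomized distributed algorithm $\mathrm{Match}(\alpha,d)$ with the following property. On any graph with degrees at most $d$ and nonnegative weights, it finds in $\rho(\alpha,d)=\tilde O(\alpha^{-3}\log d)$ rounds a matching whose expected weight is at least $1-\alpha$ times the maximum.

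This form follows by setting the accuracy and the failure probability in [10] to $\alpha/2$, and discarding conflicting edges in case of failure.

Fix $\varepsilon\in(0,1/4]$ and set
$$\eta=\varepsilon/75,\quad\theta=1/\eta,\quad\delta=\eta^4,\quad K=C\delta^{-9},\quad d=\lceil10K\theta^4\rceil.$$
For given weights and each integer $j$, let $E_j=\{e:\theta^{j-1}\le W_e<\theta^{j+2}\}$. Let $M_j$ be the output of $\mathrm{Match}(\delta,\Delta)$ on $E_j$. The *reference set* is $R=\bigcup_jM_j$. For fixed prices and $X\sim q$, put
$$\pi_e(\omega)=\mathbb P(e\in R\mid Y_e=\omega).$$
Frame $n$ consists of the slots $nT,\dots,(n+1)T-1$.

**Algorithm 1: Joint Design with Learned Contention**

*In the background:* During frame $n$, each edge records its local states. During frame $n+1$, the nodes compute the reference set of every recorded slot under the prices $p(nT)$. These runs use independent randomness and advance in parallel, one round per slot. Edge $e$ then sets $\hat\pi_e(\omega)$ to the fraction of recorded slots with $Y_e=\omega$ in which $e\in R$, or to zero if there were none.

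*In slot $t$ of frame $n+2$,* with weights (3) computed from $p(nT)$ and $X(t)$:

1) Congestion control: source $s$ chooses $x_s(t)\in[0,x_{\max}]$ to maximize $U_s(x_s)-p_s(t)x_s$.

2) Contention: each edge of positive weight independently becomes a candidate with probability $\min\{1,\ K\hat\pi_e(Y_e(t))+1/\Delta\}$.

3) Pruning: each node marks its $d$ heaviest candidates, or all of them if it has fewer. An edge survives if both ends mark it.

4) Scheduling: run $\mathrm{Match}(\eta,d)$ on the surviving edges.

5) Routing: each matched edge transmits at full rate, using a direction and destination that attain (3). This defines $f(t)$.

6) Price update: $p(t+1)=[p(t)+\gamma(x(t)-Af(t))]^+$.

We start from $p(0)=0$. In frames 0 and 1, steps 2–5 are skipped and $f(t)=0$. As in [1], $p(t)/\gamma$ is the vector of queue lengths.

Call $T$ *adequate* if $T\ge\rho(\delta,\Delta)$ and the following hold for all prices, conditionally on any history before a frame:

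- (T1) The expected number of visits to each state $\xi$ in the frame is at least $(1-\eta)Tq(\xi)$.
- (T2) For each $e$ and each possible $\omega$, the estimate from the frame satisfies $|\hat\pi_e(\omega)-\pi_e(\omega)|\le1/(K\Delta)$ with probability at least $1-\eta/\Delta$.

Every sufficiently large $T$ is adequate. Indeed, the empirical law of a finite irreducible chain converges to $q$, uniformly in the starting state, which gives (T1). Given the channel states, the indicators of $\{e\in R,\,Y_e=\omega\}$ in different slots are independent, so their average has conditional variance at most $1/T$. Hence the numerator and denominator of $\hat\pi_e(\omega)$, divided by $T$, converge in probability uniformly in the prices. This gives (T2).

For states that are i.i.d. over slots, (T1) is automatic. Let $q_{\min}$ be the least positive probability of a *local* state. Hoeffding's inequality, averaged over the number of slots with $Y_e=\omega$, bounds the failure probability in (T2) by $2\exp(-Tq_{\min}/(K\Delta)^2)$. So it is enough that
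$$T\ge\max\{\rho(\delta,\Delta),\ (K\Delta)^2q_{\min}^{-1}\ln(2\Delta/\eta)\}.$$

### B. Stability and Performance

Let $\bar x(t)=\frac1t\sum_{\tau<t}\mathbb Ex(\tau)$ and $\bar p(t)=\frac1t\sum_{\tau<t}\mathbb Ep(\tau)$, where $t$ ranges over the positive multiples of $T$.

*Theorem 3:* In the model of Section III, let $q$ have dependence at most $C$, let $\varepsilon\in(0,1/4]$, and let $T$ be adequate. Algorithm 1 uses $\tilde O(\varepsilon^{-3}\log2C)$ rounds per slot. For every $\gamma>0$, with $B=(6T+\frac12)\gamma G^2$, it satisfies
$$\|\bar p(t)\|_1\le\frac{\max_xU(x)-U(x^\circ)+B}{\kappa},\tag{4}$$
$$U(\bar x(t))\ge U_\varepsilon^*-B\ge U_0^*-2\varepsilon\Lambda-B,\tag{5}$$
$$\limsup_{t\to\infty}D_0(\bar p(t))-D_0(p^*)\le4\varepsilon\Lambda+2B.\tag{6}$$

These are the counterparts of Theorems 4, 6 and 5 of [1], respectively, with stability meaning bounded time-average expected queues. Neither $T$ nor the number of rounds depends on $\gamma$. As $\gamma\to0$, the guaranteed utility loss of a distributed implementation thus falls from $\Lambda$ to at most $2\varepsilon\Lambda$.

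The proof rests on the following guarantee, which is established in the Appendix.

*Theorem 4:* Under the assumptions of Theorem 3, for every $n\ge0$,
$$\frac1T\sum_{t\in\text{frame }n+2}\mathbb E[p(nT)\cdot Af(t)]\ge(1-\varepsilon)\,\mathbb E\,\sigma(p(nT)).$$

*Proof of Theorem 3:* One round exchanges node states, prices, the random numbers for step 2 and the background messages. A second round exchanges marks. The total is $\rho(\eta,d)+2$ rounds, and $\log d=O(\log(C/\varepsilon))$.

In frame $n+2$ we have $\|p(t)-p(nT)\|\le3T\gamma G$. Replacing $p(nT)$ by $p(t)$ therefore changes each of $p\cdot Af(t)$ and $\sigma(p)$ by at most $3T\gamma G^2$. By Theorem 4,
$$\frac1t\sum_{\tau<t}\mathbb E\big[p(\tau)\cdot Af(\tau)-(1-\varepsilon)\sigma(p(\tau))\big]\ge-6T\gamma G^2.\tag{7}$$
Frames 0 and 1 are covered because $f=0$ and $\sigma(p(\tau))\le2T\gamma G^2$ there.

For any $p'\ge0$, step 6 gives
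$$\|p(\tau+1)-p'\|^2\le\|p(\tau)-p'\|^2+2\gamma(p(\tau)-p')\cdot(x(\tau)-Af(\tau))+\gamma^2G^2.$$
Sum over $\tau<t$, take expectations, and use step 1 and (7). The result is
$$\frac1t\sum_{\tau<t}\mathbb ED_\varepsilon(p(\tau))\le\frac1t\sum_{\tau<t}\mathbb E\big[U(x(\tau))-p'\cdot(x(\tau)-Af(\tau))\big]+B+\frac{\|p'\|^2}{2\gamma t}.\tag{8}$$

Take $p'=0$. Since $D_\varepsilon(p)\ge U(x^\circ)+\kappa\|p\|_1$, we obtain (4). Since $D_\varepsilon\ge U_\varepsilon^*$ and $U$ is concave, we obtain the first inequality of (5). Mixing optimal solutions of (2) gives $U^*_\varepsilon\ge(1-2\varepsilon)U_0^*+2\varepsilon U^*_{1/2}$, which is the second.

Now take $p'=p^*$. The term $p^*\cdot Af(\tau)$ is at most the maximum matching weight for prices $p^*$ in state $X(\tau)$. The expected time average of that weight tends to $\sigma(p^*)$. By convexity, (8) gives $\limsup_t D_\varepsilon(\bar p(t))\le U_0^*+B$. Finally,
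$$D_\varepsilon=(1-2\varepsilon)D_0+2\varepsilon D_{1/2}\ge(1-2\varepsilon)D_0+2\varepsilon U^*_{1/2},$$
and $1-2\varepsilon\ge\frac12$. This proves (6). ∎

### C. Scheduling on the Candidate Graph

The next theorem is the reason that step 2 loses little. It is also proved in the Appendix.

*Theorem 5:* Let $X$ have dependence at most $C$, and let each $W_e\in[0,1]$ be a function of $Y_e$. Let $M$ be any random matching, jointly distributed with $X$. Let $\delta\in(0,1/4]$ and $K=C\delta^{-9}$. Given $X$, let $H$ contain each edge independently, with probability at least $\min\{1,K\,\mathbb P(e\in M\mid Y_e)\}$. Then
$$\mathbb E\mu(H)\ge\mathbb EW(M)-14\delta\,\mathbb E|M|.$$

The matching $M$ may depend on the entire network, and the nodes it leaves free may be correlated in any way. The proof replaces the frequently used edges of $M$ by a fractional matching whose node loads are only weakly correlated. The rarely used edges then fit into the remaining capacity.

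### D. Implementation Issues

*Global parameters:* The nodes need $\gamma$, $\varepsilon$, an adequate $T$, and upper bounds on $C$, $\Delta$ and (for the subroutine) $|N|$. They do not need the channel law itself.

*Message passing:* After pruning, each node sends time-critical messages to at most $d$ neighbors. Background messages can be large, but they concern past slots. We have not optimized the exponents in $K$ and $d$, which enter the number of rounds only logarithmically.

*Queueing:* The coefficient of $\gamma$ in (5) is $12T+1$ times that in [1]. Matching the stepsize error of [1] therefore requires a smaller stepsize and longer queues.

## V. A Lower Bound on the Number of Rounds

An *$r$-round algorithm* is one in which each node decides after $r$ rounds in each slot. We let it know $q$, all past states of the whole network, and shared random bits.

*Theorem 6:* For every $r\ge0$ and $n\ge6r+7$, there is a ring with $n$ nodes, $n$ flows with logarithmic utilities, and on/off channels that are independent over edges and slots, with the following property. The mean rates delivered by any $r$-round algorithm have utility at most
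$$U_0^*+n\log\Big(1-\frac1{864(r+1)}\Big).$$

In this example $C=1$ and $U_\varepsilon^*=U_0^*+n\log(1-\varepsilon)$. Approaching $U_\varepsilon^*$ therefore requires $r=\Omega(1/\varepsilon)$. In particular, the conclusion of [1], which has $\varepsilon=0$, cannot hold on all networks with a fixed number of rounds.

## VI. Conclusions

Under primary interference and bounded spatial dependence, the dual algorithm can dispense with a network-wide schedule computation in each slot. Local frequencies learned from past slots select a graph of bounded degree, on which a constant number of rounds gives stability and near-optimal utility.

Several questions remain. There is a gap between our upper bound $\tilde O(\varepsilon^{-3})$ and lower bound $\Omega(\varepsilon^{-1})$, and any faster matching algorithm for bounded degree can be substituted in step 4. We have not determined the optimal dependence on $C$ or the shortest possible frame. Short messages and other interference models are not covered.

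## Appendix: Proofs of Theorems 4, 5 and 6

### A. Proof of Theorem 5

Notation in this proof is local to it. Put $m=\mathbb E|M|$ and $\pi_e=\mathbb P(e\in M\mid Y_e)$, so that $\sum_e\mathbb E\pi_e=m$. By monotonicity we may assume that $H$ contains $e$ with probability exactly $\min\{1,K\pi_e\}$.

Call $e$ *frequent* if $\pi_e\ge1/K$, and *rare* otherwise. This property is determined by $Y_e$, and all frequent edges lie in $H$. Let $M_F$ be the set of frequent edges of $M$, and put $h_v=\mathbb P(M_F\text{ covers }v\mid X_v)$.

For $y\in\mathbb R^E$, let $\ell_v(y)=\sum_{e\ni v}y_e$ be the load of $v$, and put $\hat y=(\ell(y),y)\in\mathbb R^I$. Let $\mathcal P$ be the convex hull of the matchings. By Edmonds' theorem [23], $\mathcal P$ consists of the $y\ge0$ with all loads at most 1 and with total value at most $(|O|-1)/2$ inside every odd set $O$ of nodes.

**Step 1: A regularized matching on the frequent edges.** Let $(\zeta_i)_{i\in I}$ be independent of each other and of $(X,M,H)$. Each $\zeta_i$ is 0 with probability $1-\delta$, and uniform on $[0,1]$ otherwise. Put $V_e=W_e\mathbf 1\{e\text{ frequent}\}$. For numbers $Q_v(\omega)\in[0,1]$, one for each node $v$ and each possible value $\omega$ of $X_v$, consider
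$$\max_{y\in\mathcal P}\Big[V\cdot y-\sum_vQ_v(X_v)\ell_v(y)-\zeta\cdot\hat y-\frac\delta2\|\hat y\|^2\Big].\tag{9}$$
The maximizer is unique. It vanishes on every edge whose linear coefficient is nonpositive, because lowering a positive value on such an edge stays in $\mathcal P$ and increases the objective. In particular, it is supported on frequent edges.

Let $\Phi(Q)$ be the expectation of (9) plus $\sum_v\mathbb E[Q_v(X_v)h_v]$. Since the maximizer is unique, $\Phi$ is differentiable, with
$$\frac{\partial\Phi}{\partial Q_v(\omega)}=\mathbb E\big[(h_v-\ell_v)\mathbf 1\{X_v=\omega\}\big],$$
where $\ell_v$ is the load of the maximizer.

Fix a minimizer $Q$ of $\Phi$ over the cube, and let $y$ be the corresponding maximizer of (9). Each partial derivative is nonnegative. For $Q_v(\omega)<1$ this follows from minimality. For $Q_v(\omega)=1$ it holds because $\ell_v=0$ on $\{X_v=\omega\}$. Minimality then forces the derivative to vanish wherever $Q_v(\omega)>0$. Hence
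$$\mathbb E[\ell_v\mid X_v]\le h_v,\tag{10}$$
and the terms of $\Phi(Q)$ involving $Q$ cancel, so that $\Phi(Q)\le\mathbb E[W\cdot y]$.

For a lower bound on $\Phi(Q)$, substitute the indicator vector of $M_F$ in (9). The terms involving $Q$ again cancel. Each edge of $M_F$ contributes three ones to $\hat y$, and $\mathbb E\zeta_i=\delta/2$. Therefore
$$\mathbb E[W\cdot y]\ge\mathbb EW(M_F)-3\delta m.\tag{11}$$

Define the free capacity of $v$ and its normalization by
$$s_v=1-(1-\delta)\ell_v,\qquad\bar s_v=\mathbb E[s_v\mid X_v],\qquad g_v=s_v/\bar s_v.$$
Then $\bar s_v\ge\max\{\delta,1-h_v\}$, $0\le g_v\le1/\delta$ and $\mathbb E[g_v\mid X_v]=1$. By (10),
$$\sum_v\mathbb E(g_v-1)^2\le\delta^{-2}\sum_v\mathbb E\ell_v^2\le2m/\delta^2.\tag{12}$$

**Step 2: Sensitivity of the free capacities.** Let $s^{(i)}$ be the vector $s$ obtained when $\zeta_i$ is replaced by 1. This replacement forces $y_e=0$ on every edge whose coefficient in (9) involves $X_i$. Hence $s^{(i)}$ is a function of $(X_{-i},\zeta_{-i})$. We claim that, for fixed $X$ and any $b\in\mathbb R^N$,
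$$\sum_{i\in I}\mathbb E_\zeta\big(b\cdot(s-s^{(i)})\big)^2\le\|b\|^2/\delta^3.\tag{13}$$

Let $y_1,y_2$ be the maximizers of (9) for two vectors $\zeta^1,\zeta^2\in\mathbb R^I$. Adding their optimality conditions gives
$$\delta\|\hat y_1-\hat y_2\|^2\le-(\zeta^1-\zeta^2)\cdot(\hat y_1-\hat y_2).$$
So $\varphi(\zeta)=b\cdot s$ is Lipschitz with constant $\|b\|/\delta$.

Suppose first that $\varphi$ is smooth. The $i$-th square in (13) is at most $\int_0^1(\partial_i\varphi)^2\,d\zeta_i$. The law of $\zeta_i$ dominates $\delta$ times Lebesgue measure on $[0,1]$, so this integral has expectation at most $\delta^{-1}\mathbb E_\zeta(\partial_i\varphi)^2$. Summing over $i$ gives (13). In general, $\varphi$ is a uniform limit of smooth functions with the same Lipschitz constant, and the bound passes to the limit.

**Step 3: Sums over rare edges.** Let $a_e$ be any functions of $Y_e$ with $0\le a_e\le\pi_e\mathbf 1\{e\text{ rare}\}$. Then $\sum_e\mathbb Ea_e^2\le m/K$. For a node $u$, summing over its neighbors $v$, define
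$$F_u=\sum_va_{uv}g_v,\qquad A_u=\sum_v\mathbb E[a_{uv}\mid X_u].$$
Write $F_u=A_u+\beta_u+\phi_u$, where $\beta_u=\mathbb E[F_u\mid X_u]-A_u$. We claim that
$$\sum_u\mathbb E\phi_u^2\le12\delta^4m,\qquad\sum_u\mathbb E|\beta_u|\le\delta^2m.\tag{14}$$

For the first bound, fix $u$. We have $F_u=b\cdot s$, where $b_v=a_{uv}/\bar s_v$ for neighbors $v$ and $b_v=0$ otherwise. Apart from $X_u$, the coefficient $b_v$ depends only on $X_v$ and $X_{uv}$.

Let $F^{(i)}$ be $b\cdot s^{(i)}$, with the term for $v$ omitted if $i\in\{v,uv\}$ for a neighbor $v$ of $u$. Then $F^{(i)}$ does not depend on $\zeta_i$. For $i\ne u$ it does not depend on $X_i$ either.

Given $X_u$, split the variance of $F_u$ by conditioning on $\zeta$. Apply (1) to the conditional variance, and the Efron–Stein and Jensen inequalities to the variance of the conditional mean. This gives
$$\begin{aligned}\mathbb E\phi_u^2&\le C\sum_{i\ne u}\mathbb E\,\mathrm{Var}(F_u\mid X_{-i},\zeta)+\sum_i\mathbb E\,\mathrm{Var}(F_u\mid X,\zeta_{-i})\\&\le2C\sum_i\mathbb E(F_u-F^{(i)})^2.\end{aligned}$$
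The term for each $v$ is omitted for two indices $i$ and is at most $b_v$. By (13), the last sum is therefore at most
$$(2\delta^{-3}+4)\,\mathbb E\|b\|^2\le3\delta^{-5}\sum_v\mathbb Ea_{uv}^2.$$
Summing over $u$ gives $\sum_u\mathbb E\phi_u^2\le12C\delta^{-5}m/K=12\delta^4m$.

For the second bound, let $\chi_u$ be the sign of $\beta_u$, which is a function of $X_u$. Put $Z_v=\sum_u\chi_ua_{uv}$, summing over the neighbors of $v$. Exchanging the order of summation and using $\mathbb E[g_v\mid X_v]=1$, we get
$$\sum_u\mathbb E|\beta_u|=\sum_v\mathbb E[(g_v-1)Z_v]=\sum_v\mathbb E\big[(g_v-1)(Z_v-\mathbb E[Z_v\mid X_v])\big].$$
Each of $X_u$ and $X_{uv}$ affects only one term of $Z_v$. So (1) gives $\mathbb E\,\mathrm{Var}(Z_v\mid X_v)\le2C\sum_u\mathbb Ea_{uv}^2$, and these variances sum to at most $4Cm/K=4\delta^9m$. By Cauchy–Schwarz and (12),
$$\sum_u\mathbb E|\beta_u|\le\sqrt8\,\delta^{7/2}m\le\delta^2m.$$

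**Step 4: Adding the rare edges.** For $e=uv$, let $J_e=K^{-1}\mathbf 1\{e\in H,\ e\text{ rare}\}$ and $y'_e=J_eg_ug_v$. Put
$$z=(1-\delta)y+y'.$$
This vector is supported on $H$, and $y'_e\le1/(K\delta^2)\le\delta^2$.

To bound its weight, apply Step 3 with $a_e=W_e\pi_e\mathbf 1\{e\text{ rare}\}$. Since $\mathbb E[g_u\mid X_u]=1$ and $\mathbb E\phi_u=0$,
$$\mathbb E[W\cdot y']=\frac12\sum_u\mathbb E[g_uF_u]=\frac12\sum_u\mathbb E\big[A_u+\beta_u+(g_u-1)\phi_u\big].$$
The terms $A_u$ contribute $\mathbb EW(M\setminus M_F)$. By (12) and (14), the others contribute at most $\frac12(\delta^2+\sqrt{24}\,\delta)m\le3\delta m$ in absolute value. Together with (11), this gives
$$\mathbb E[W\cdot z]\ge\mathbb EW(M)-7\delta m.\tag{15}$$

To bound the loads, apply Step 3 with $a_e=\pi_e\mathbf 1\{e\text{ rare}\}$. Now $A_u$ is the probability, given $X_u$, that a rare edge of $M$ covers $u$. Hence $A_u\le1-h_u\le\bar s_u$.

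Given $(X,\zeta)$, the sum $\sum_vJ_{uv}g_v$ has mean $F_u$ and variance at most $\sum_va_{uv}/(K\delta^2)$. It therefore equals $A_u+\beta_u+\psi_u$, where
$$\sum_u\mathbb E\psi_u^2\le12\delta^4m+\frac{2m}{K\delta^2}\le13\delta^4m.$$
Since $g_uA_u\le s_u$, we obtain
$$\ell_u(z)\le1+\frac{|\beta_u|+|\psi_u|}\delta\le1+\delta+\frac{|\beta_u|}\delta+\frac{\psi_u^2}{4\delta^3}.$$
The expected total excess of the loads over $1+\delta$ is thus at most $5\delta m$. Decrease entries of $y'$ until no excess remains. As $W_e\le1$, this costs at most $5\delta m$ in (15).

**Step 5: Odd sets.** If $|O|\le1/\delta$, the value of $z$ inside the odd set $O$ is at most
$$\frac{|O|-1}2+\delta^2\binom{|O|}2\le(1+\delta)\frac{|O|-1}2.$$
If $|O|>1/\delta$, the load bound shows that it is at most
$$(1+\delta)\frac{|O|}2\le\frac{1+\delta}{1-\delta}\cdot\frac{|O|-1}2.$$
Hence $\frac{1-\delta}{1+\delta}z$ is a convex combination of matchings in $H$. Since $\mathbb EW(M)\le m$,
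$$\mathbb E\mu(H)\ge(1-2\delta)\big(\mathbb EW(M)-12\delta m\big)\ge\mathbb EW(M)-14\delta m.\qquad∎$$

### B. Combining Weight Scales

Fix the weights. Let $\nu_j$ be the largest size of a matching among the edges of weight at least $\theta^j$. The greedy matching is maximal among these edges, so it contains at least $\nu_j/2$ of them, for every $j$. Summing a geometric series for each greedy edge gives
$$\sum_{j\in\mathbb Z}\theta^j\nu_j\le4\mu(E).\tag{16}$$

*Lemma 7 (after [21]):* For every $H\subseteq E$,
$$\mu(H)\ge(1-10\eta)\mu(E)-\sum_j\big[\mu(E_j)-\mu(H\cap E_j)\big].$$

*Proof:* Start with a maximum weight matching $S$ that has no zero-weight edges. Call an edge *$j$-bad* if it lies outside $H$ and has weight in $[\theta^j,\theta^{j+1})$. For each $j$ in turn we remove all $j$-bad edges from $S$, adding only edges of $H$. After finitely many such steps, $S\subseteq H$.

Let $S'$ be a maximum weight matching of $H\cap E_j$. Consider the paths and cycles of $(S\cap E_j)\triangle S'$ that contain a $j$-bad edge. Call a node *blocked* if $S$ covers it with an edge of weight at least $\theta^{j+2}$. In these components, a blocked node can only be the end of a path.

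From each blocked end, walk inward to the first edge of weight less than $\theta^{j+1}$, and call it a *cut edge*. Discard the walked part, including the cut edge. Let $P$ be the set of edges remaining in these components, and let $\Gamma$ be the set of cut edges. Every $j$-bad edge of $S$ lies in $P\cup\Gamma$.

The set $(S'\setminus(P\cup\Gamma))\cup(S\cap P)$ is a matching in $E_j$. Therefore
$$W(S\cap P)-W(S'\cap P)\le\mu(E_j)-\mu(H\cap E_j)+W(S'\cap\Gamma).$$

Replace $S$ by $(S\setminus(P\cup\Gamma))\cup(S'\cap P)$. A new edge can meet an old one only at an unblocked end of a path, and the old edge then has weight less than $\theta^{j-1}$. Delete those old edges. The weight lost in this step is at most
$$\mu(E_j)-\mu(H\cap E_j)+W(\Gamma)+2\theta^{j-1}n_j,$$
where $n_j$ is the number of $j$-bad edges in the original matching.

There are at most $2\nu_{j+2}$ blocked nodes, so $W(\Gamma)\le2\theta^{j+1}\nu_{j+2}$. By (16), these terms sum over $j$ to at most $8\eta\mu(E)$. The terms $2\theta^{j-1}n_j$ sum to at most $2\eta\mu(E)$. ∎

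### C. Proof of Theorem 4

Condition on the history before frame $n$. This fixes the prices $p(nT)$, and we write $\sigma=\sigma(p(nT))$. We first analyze steps 2–4 for a state $X\sim q$ that is independent of the estimates $\hat\pi$.

Call an entry $(e,\omega)$ *accurate* if $|\hat\pi_e(\omega)-\pi_e(\omega)|\le1/(K\Delta)$. For an accurate entry, the probability in step 2 lies between $\min\{1,K\pi_e(\omega)\}$ and $K\pi_e(\omega)+2/\Delta$.

Greedy edge coloring splits $E$ into fewer than $2\Delta$ matchings, so $W(E)\le2\Delta\mu(E)$. By (T2), the edges whose current entry is inaccurate therefore have expected total weight at most $2\eta\sigma$.

Let $H$ be the set of candidates. Form $H^\circ$ with the same random numbers, but with probability $\min\{1,K\pi_e(\omega)\}$ for the inaccurate entries. Then $\mathbb E\mu(H)\ge\mathbb E\mu(H^\circ)-2\eta\sigma$.

Given the estimates, apply Theorem 5 to $H^\circ$, the matching $M_j\subseteq R$, and the weights $\theta^{-j-2}W_e\mathbf 1\{e\in E_j\}$. We have $|M_j|\le\nu_{j-1}$ and $\mu(E_j)\le\theta^{j+2}\nu_{j-1}$. Also $\mathbb EW(M_j)\ge(1-\delta)\mathbb E\mu(E_j)$ by Theorem 2. Hence
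$$\mathbb E\big[\mu(E_j)-\mu(H^\circ\cap E_j)\big]\le15\delta\,\theta^{j+2}\,\mathbb E\nu_{j-1}.$$
By (16), the sum over $j$ is at most $60\delta\theta^3\sigma=60\eta\sigma$. Lemma 7, applied to $H^\circ$, now gives
$$\mathbb E\mu(H)\ge(1-72\eta)\sigma.$$

Next consider pruning. By (16), $\sum_e\mathbb E[W_e\pi_e(Y_e)]=\mathbb EW(R)\le4\theta^3\sigma$. So
$$\mathbb EW(H)\le(4K\theta^3+4+2\eta)\sigma\le5K\theta^3\sigma.$$
An edge left unmarked by $v$ weighs at most $1/d$ of the total candidate weight at $v$, and a matching has at most one edge at $v$. Pruning therefore lowers $\mu(H)$ by at most $2W(H)/d$, whose expectation is at most $\eta\sigma$. By Theorem 2, the matching of step 4 has expected weight at least $(1-74\eta)\sigma$.

Finally, the prices and estimates used in frame $n+2$ are fixed before that frame begins. Given them, the expected scheduled weight in a slot is a nonnegative function of its channel state. By (T1), the expected average of this function over the frame is at least $1-\eta$ times its mean under $q$. Averaging over the estimates gives at least $(1-75\eta)\sigma=(1-\varepsilon)\sigma$. By step 5, the scheduled weight equals $p(nT)\cdot Af(t)$. ∎

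### D. Proof of Theorem 6

We adapt the familiar parity argument for matchings on paths. Put $k=r+1$ and $\alpha=1/(12k)$. Each edge is off with probability $\alpha$ and otherwise has rate 1 in both directions. Each node sends one flow to its clockwise neighbor, and $x_{\max}=1$.

Let $n\nu$ be the expected size of a maximum matching among the on edges, so that $\nu\le1/2$. By rotational symmetry, $U_0^*\ge n\log\nu$.

Fix a slot and let $f_e$ be the total rate on edge $e$. A *run* is a maximal path of on edges. Its *deficit* is its maximum matching size minus the sum of $f$ over its edges, and is nonnegative.

Suppose the run containing $e$ has $a$ edges to the left of $e$ and $b$ to the right. The rates of two adjacent edges sum to at most 1. If $a$ and $b$ are both even, pairing the edges other than $e$ shows that the deficit is at least $1-f_e$. If both are odd, pairing all the edges with $e$ used twice shows that it is at least $f_e$.

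Restrict to $k\le a,b<3k$. Each of the two parity events then has probability at least
$$k^2\alpha^2(1-\alpha)^{6k}\ge\frac1{288}.$$
On both events, every edge that the ends of $e$ can learn about in $r$ rounds is on. So on both, $f_e$ equals the same random variable in $[0,1]$, determined by the past and the random bits and independent of the current state. The expected deficit of the run containing $e$, counted only on these events, is therefore at least $1/288$.

Each such run has fewer than $6k$ edges, so the expected total deficit is at least $n/(1728k)$. Hence
$$\mathbb E\sum_ef_e\le n\nu-\frac n{1728k}\le n\nu\Big(1-\frac1{864k}\Big).$$
Every delivered unit crosses an edge, so this also bounds the sum of the mean delivered rates. Concavity of the logarithm and $U_0^*\ge n\log\nu$ complete the proof. ∎
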